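\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,alltt}
\usepackage[letterpaper,margin=1in]{geometry}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\DeclareMathOperator{\cnt}{count}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{How to Compute a Moving Sum on a Polygon\\[1ex]
\Large Operation Counts, Latency, and Depth for Associative Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study algorithms that compute sliding window products of a fixed length $n\ge2$ using only the associativity of the operation. The Double-Ended Window algorithm of Maslen and Rockmore spends at most $3$ operations on each new item, and $3-4/n$ on average. We give an algorithm that also spends at most $3$, never has a larger running total, and averages $3-6/(n+1)$, the least possible. The periodic circuits with this average correspond one to one with the triangulations of an $(n+1)$-gon. At this average, a limit of $3$ operations per item forces depth $n-1$ when $n\ne5$, while a limit of $4$ allows depth $6\log_2n$, which is best possible up to an additive constant.

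For a depth bound $D\ge\ceil{\log_2n}$, put $\lambda=\log_2\bigl(2^D/(2^D-n+1)\bigr)$. At the minimum depth $D=\ceil{\log_2n}$, the least worst-case cost per item is $\Theta(\lambda)$, which is bounded on average over $n$. For $\ceil{\log_2n}\le D\le2\log_2n-16$, the least average cost is $3-6/(n+1)+\Theta(\lambda)$.
\end{abstract}

\section{Introduction}

Each term of a moving sum shares all but one of its summands with the term before it. If subtraction is available, that overlap is easy to exploit. It is much less clear how to exploit it for maxima, matrix products, or compositions of functions, where associativity may be the only rule we have.

Three costs matter. The \emph{slope} of an algorithm is its long-run number of operations per output. Its \emph{latency} is the largest number of operations between two consecutive outputs. Its \emph{depth} is the longest chain of dependent operations behind an output, and this governs both parallel time and the growth of rounding error.

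Maslen and Rockmore \cite{MR} give two new methods for windows of length $n$. Their Double-Ended Window (DEW) algorithm has latency $3$, slope $3-4/n$, and depth linear in $n$. Their parallel algorithm has the minimum depth $\ceil{\log_2n}$, and slope at least $\floor{\log_2n}$. We improve on both. All of our lower bounds are for algorithms that rely on associativity alone. There are four main results.

\begin{itemize}
\item The \emph{Zigzag algorithm} has latency at most $3$ and the least possible slope, $3-6/(n+1)$. It stores $n-1$ items between steps, and on no prefix of the data does it use more operations than DEW. This slope was previously reached by a version of Two Stacks whose latency is $n-1$.

\item The periodic circuits of least slope are classified by the triangulations of an $(n+1)$-gon. Among all algorithms of least slope, latency $3$ forces depth $n-1$ unless $n=5$, and latency $4$ reduces the least depth to $6\log_2n+O(1)$.

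\item At the minimum depth $D=\ceil{\log_2n}$ there is a streaming algorithm of latency at most $4\lambda+24$, where $\lambda=\log_2\bigl(2^D/(2^D-n+1)\bigr)$, and none of latency below $\lambda$. The mean of $\lambda$ over $2^{D-1}<n\le2^D$ is less than $2.45$. So for typical $n$ one algorithm has both minimum depth and bounded latency.

\item For $\ceil{\log_2n}\le D\le2\log_2n-16$, the least slope at depth $D$ exceeds $3-6/(n+1)$ by $\Theta(\lambda)$. For $D\ge2\floor{\log_2n}$ there is no excess.
\end{itemize}

\subsection*{Guide to the Reader}

\paragraph{Sections \ref{sec:defs}--\ref{sec:zigzag}: The Zigzag algorithm.} We fix the model, attach an algorithm to each triangulation, and give pseudo-code. A reader who wants only a replacement for DEW can stop here.

\paragraph{Section \ref{sec:least}: Algorithms of least slope.} A counting identity gives the classification, and turns questions about latency and depth into questions about triangulations.

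\paragraph{Sections \ref{sec:mindepth}--\ref{sec:trade}: Small depth.} We construct shallow streaming algorithms and prove the corresponding lower bounds.

\paragraph{Section \ref{sec:summary}: Summary and related work.} We compare the algorithms, identify the ideas that come from earlier work, and list what remains open.

\section{Moving Sums and Their Cost}
\label{sec:defs}

\subsection{Definitions}

Let $*$ be associative and let $a_1,a_2,\ldots$ be the data. Throughout, $n\ge2$ is the window length, and
\[
m=n+1,\qquad \sigma_*=\frac{3(n-1)}{n+1}=3-\frac6m .
\]
An \emph{arc} is a pair of integers $(i,j)$ with $i<j$. It has \emph{left endpoint} $i$, \emph{right endpoint} $j$, and \emph{length} $j-i$. The product along it is
\[
[i,j]=a_j*a_{j-1}*\cdots*a_{i+1}.
\]
As in \cite{MR}, newer factors are written first and factors with index below $1$ are omitted. The outputs are $y_t=[t-n,t]$. Arcs $(i,j)$ and $(i',j')$ \emph{cross} if $i<i'<j<j'$ or $i'<i<j'<j$.

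An \emph{algorithm} may store values and multiply two available values. Its pattern of multiplications does not depend on the data, and it must be correct in every semigroup. These are the requirements of \cite[Algorithm 8.1, Step 2]{MR}. We call each multiplication a \emph{gate}. The gates and the inputs together are the \emph{nodes}.

Run the algorithm in the free semigroup on the $a_i$. A node that feeds into an output is a subword of that output, so it computes $[i,j]$ for an arc of length at most $n$. A gate with arc $(i,k)$ has operands with arcs $(i,j)$ and $(j,k)$. For $t\ge n$, the node $y_t$ and the nodes that feed into it form a binary tree $T_t$. This tree has $2n-1$ nodes, and its arcs are distinct and do not cross. The \emph{height} of a node is the largest number of gates on a path from it down to an input.

\begin{definition}[Slope, Depth, Latency]
Let $\cnt(N)$ be the number of operations performed by the time $y_1,\ldots,y_N$ have all been returned. The \emph{slope} is $\liminf_N\cnt(N)/N$. The \emph{depth} is the greatest height of an output. An algorithm is \emph{streaming} if it receives $a_t$ only after returning $y_{t-1}$. Its \emph{latency} is then the greatest number of operations between two consecutive returns, including work done for later outputs.
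\end{definition}

Let $\rho_t$ be the number of gates of $T_t$ with right endpoint $t$. These are the gates of $T_t$ that depend on $a_t$. The latency of a streaming algorithm is therefore at least every $\rho_t$. It is also at least the slope.

\subsection{Notes on Periodicity}

For lower bounds it is convenient to remove the startup phase. A \emph{periodic circuit} has an input $a_t$ and an output $y_t$ for every $t\in\mathbb Z$, with no factors omitted. It is invariant under translation by some $P\ge1$, has finitely many gates per period, and each of its gates feeds into an output. Its slope is the number of gates per period divided by $P$. A bar denotes the mean of a periodic sequence over a period.

\begin{lemma}[Periodization]
\label{lem:periodic}
If $C$ gates compute $y_n,\ldots,y_N$, then there is a periodic circuit of slope at most $C/(N-n+1)$ whose trees are translates of $T_n,\ldots,T_N$. In particular, an algorithm of slope $\sigma$ yields such circuits of slope at most $\sigma+\varepsilon$ for every $\varepsilon>0$.
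\end{lemma}

\begin{proof}
Discard the gates that feed into none of $y_n,\ldots,y_N$. Translate the rest by all multiples of $N-n+1$, letting the copies share only the inputs. For the last assertion, take a large $N$ with $\cnt(N)/N$ close to $\sigma$.
\end{proof}

Thus lower bounds on the slope of periodic circuits apply to all algorithms. After multiplication by $N-n+1$, they also apply to circuits designed for a single data length $N$.

\section{A New Algorithm: Zigzag}
\label{sec:zigzag}

\subsection{Polygon Algorithms}

Label the vertices of a convex $m$-gon, in cyclic order, by the integers modulo $m$. Let $\tau$ be a triangulation of it. Then $\tau$ has $n-1$ triangles, and they form a \emph{dual tree} in which two triangles are adjacent if they share an edge. An \emph{ear} is a triangle with at most one neighbor. Removing an ear from a triangulation with at least two triangles leaves a triangulation of a smaller polygon.

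Let $q_t$ be the number of triangles at the vertex $t\bmod m$. Let $d(\tau)$ be the largest number of triangles on a path in the dual tree. We order the triangles at a vertex $t$ by sweeping from the side $\{t-1,t\}$ to the side $\{t,t+1\}$.

\begin{algorithm}[Polygon Algorithm of $\tau$]
\label{alg:polygon}
Keep one cell for each triangle, initially empty, and start with {\tt t = 0}.
\begin{alltt}
insert(x):
    t = t + 1
    for each triangle T at vertex t mod m, in order
        old = cell[T]
        cell[T] = x
        if old is not empty
            x = x * old
    return x
\end{alltt}
\end{algorithm}

\begin{theorem}[Polygon Algorithm Correctness and Cost]
\label{thm:polygon}
Algorithm \ref{alg:polygon} returns $y_t$ at step $t$. That step uses $q_t$ operations, less one for each triangle visited for the first time. The slope is $\sigma_*$, the latency is $\max_tq_t$, and the depth is $d(\tau)$.
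\end{theorem}

\begin{proof}
Represent the neighbors of the vertex $t$ by integers
\[
t-1=v_0>v_1>\cdots>v_q=t-n,\qquad q=q_t .
\]
The last equality holds because $t-n\equiv t+1\pmod m$. The $r$th triangle at $t$ is $\{v_r,v_{r-1},t\}$. We show by induction on $t$, and then on $r$, that {\tt x} equals $[v_{r-1},t]$ when this triangle is reached. For $r=1$ this says that {\tt x} equals $a_t$.

If $v_{r-1}\ge1$, the triangle was last visited at step $v_{r-1}$. At that step its vertices were represented by $t-m<v_r<v_{r-1}$, so by induction its cell received $[v_r,v_{r-1}]$. If $v_{r-1}\le0$, the cell is empty and so is the product $[v_r,v_{r-1}]$. In both cases the new value of {\tt x} is
\begin{equation}
\label{eq:gate}
[v_r,t]=[v_{r-1},t]*[v_r,v_{r-1}].
\end{equation}
This completes the induction, and the value returned is $[t-n,t]$.

The operation count at each step is immediate. Each triangle has three vertices, so $q_1+\cdots+q_m=3(n-1)$, which gives the slope.

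By \eqref{eq:gate}, the gates of $T_t$ form the dual tree, rooted at the triangle on the side $\{t,t+1\}$. The height of $y_t$ is thus at most $d(\tau)$. A longest path in the dual tree starts at an ear, and an ear contains a side of the polygon, so equality holds for some $t$.
\end{proof}

The gates \eqref{eq:gate}, taken over all $t\in\mathbb Z$, form a periodic circuit. We call it the \emph{polygon circuit} of $\tau$.

\begin{example}[Two Stacks]
If all diagonals meet at the vertex $0$, the sequence $q_t$ repeats $n-1,1,2,\ldots,2,1$. These are the increments of the Combined-Insert-Evict version of Two Stacks \cite[Lemma 3.6]{MR}. Its latency spike is the vertex that lies in every triangle.
\end{example}

\subsection{An Implementation Sketch for Zigzag}

To avoid spikes we spread the triangles evenly over the vertices. Name the vertices $1,2,\ldots,m$, in that order,
\[
z_0,\ z_2,\ z_4,\ \ldots,\ z_5,\ z_3,\ z_1,
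\]
so that the even subscripts up to $n$ come first, increasing, and the odd subscripts follow, decreasing. The \emph{zigzag triangulation} has triangles $\Delta_i=\{z_{i-1},z_i,z_{i+1}\}$ for $1\le i\le n-1$. The vertex $z_p$ lies in those of $\Delta_{p-1},\Delta_p,\Delta_{p+1}$ that exist. They occur in that order when $p$ is even, and in the reverse order when $p$ is odd. Algorithm \ref{alg:polygon} becomes the following.

\begin{algorithm}[Zigzag]
\ 
\begin{alltt}
initialization(n):
    p = 0
    cell = array of n - 1 empty cells, starting at cell[1]

insert(x):
    order = (p - 1, p, p + 1) if p is even else (p + 1, p, p - 1)
    for i in order
        if 1 <= i <= n - 1
            old = cell[i]
            cell[i] = x
            if old is not empty
                x = x * old
    p = p + 2 if p is even else p - 2
    if p > n
        p = 2n + 1 - p
    if p < 0
        p = 0
    return x
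\end{alltt}
\end{algorithm}

\begin{example}
For $n=4$, one period of the computation is
\begin{align*}
y_4&=(a_4*a_3)*[0,2], & y_5&=(a_5*[2,4])*a_2, & y_6&=a_6*[2,5],\\
y_7&=((a_7*a_6)*a_5)*a_4, & y_8&=a_8*[4,7].
\end{align*}
Each bracketed product is left over from an earlier step. Five outputs cost nine operations, where DEW averages ten.
\end{example}

\subsection{Zigzag Complexity}

\begin{theorem}[Zigzag Complexity Comparison with DEW]
\label{thm:zigzag}
Zigzag has latency at most $3$ and slope $\sigma_*$, and it stores $n-1$ items between steps. For every $N$ and both variants of DEW,
\[
\cnt_{\mathrm{Zigzag}}(N)\le\cnt_{\mathrm{DEW}}(N).
\]
Its slope is below that of DEW by $\frac{2n-4}{n(n+1)}$.
\end{theorem}

\begin{proof}
No vertex lies in more than three triangles, so the first sentence follows from Theorem \ref{thm:polygon}. The slope of DEW is $(3n-4)/n$, and its Variant 1 never uses more operations than its Variant 2 \cite[Theorem 4.1]{MR}. It remains to compare the counts with Variant 1. For $n=2$ both are $N-1$, so assume $n\ge3$.

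The first $\ceil{n/2}$ increments of both algorithms are $0,1,\ldots,1$, and by then Zigzag has visited every triangle. Afterwards the increments repeat the patterns below. Here $3^{(r)}$ denotes $r$ copies of $3$, and the DEW patterns are those of \cite[Section 4.3]{MR}.
\[
\begin{array}{l|l|l}
 & \text{Zigzag, period } n+1 & \text{DEW, period } n\\ \hline
n=2r+4 & 1,2,3^{(r)},2,1,3^{(r+1)} & 1,3^{(r+1)},1,3^{(r+1)}\\
n=2r+3 & 1,3^{(r)},2,1,3^{(r)},2 & 2,3^{(r)},1,3^{(r)},2
\end{array}
\]
Subtract the first $n$ Zigzag terms from the DEW terms. The nonzero differences, in order, are $1,-1,2$ for even $n$. They are $1,-1,2,-1$ for odd $n\ge5$, and $1,-1,1$ for $n=3$. All partial sums are nonnegative, so the inequality holds for $N\le\ceil{n/2}+n$.

Beyond the first $\ceil{n/2}$ steps, any $n+1$ consecutive steps cost Zigzag exactly $3n-3$ operations. They cost DEW a full period and one more increment, hence at least $(3n-4)+1$. The inequality therefore passes from $N$ to $N+n+1$ for every $N\ge\ceil{n/2}$.
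\end{proof}

\begin{remark}
No streaming algorithm stores fewer items. After step $t\ge n$, the output $y_{i+n}$ is still to come for each $i$ with $t-n<i<t$. It needs a stored value with left endpoint $i$, and there are $n-1$ such $i$.
\end{remark}

\section{Algorithms of Least Slope}
\label{sec:least}

\subsection{A Counting Identity}

Fix a periodic circuit. A node \emph{lies in window $t$} if both its endpoints are among $t-n,\ldots,t$. It \emph{contains} $a_t$ if its arc $(i,j)$ satisfies $i<t\le j$. Different nodes with the same arc are counted separately. Define $\alpha_t$ and $\beta_t$ by
\[
\#\{\text{nodes lying in window }t\}=2n-1+\alpha_t,\qquad
\#\{\text{nodes containing }a_t\}=2n-1+\beta_t .
\]

\begin{lemma}[Slope Identity]
\label{lem:identity}
We have $\alpha_t\ge0$ and $\beta_t\ge0$, and the slope of the circuit is
\[
\sigma=\sigma_*+\frac{\bar\alpha+\bar\beta}{m}.
\]
In particular, every algorithm has slope at least $\sigma_*$.
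\end{lemma}

\begin{proof}
The $2n-1$ nodes of $T_t$ lie in window $t$. So $\alpha_t$ is the number of other nodes in that window.

Form a bipartite multigraph with vertex classes $\{t-n,\ldots,t-1\}$ and $\{t,\ldots,t+n-1\}$, with an edge $(i,j)$ for each node containing $a_t$. The outputs $y_t,\ldots,y_{t+n-1}$ cover all $2n$ vertices. A gate containing $a_t$ has an operand containing $a_t$, and the two share an endpoint. By induction on length, every edge is connected to the edge $(t-1,t)$. The multigraph is therefore connected and has at least $2n-1$ edges, so $\beta_t\ge0$.

A node of length $\ell$ lies in $n-\ell+1$ windows and contains $\ell$ inputs, for a total of $m$. There are $\sigma+1$ nodes per step, counting the inputs. Hence $m(\sigma+1)=4n-2+\bar\alpha+\bar\beta$, which is the identity. The last assertion follows from Lemma \ref{lem:periodic}.
\end{proof}

\subsection{The Classification}

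The arcs of $T_t$ are $2m-3$ noncrossing chords on the $m$ points $t-n,\ldots,t$. Reduced modulo $m$, they are the edges of a triangulation $\tau_t$ of our polygon. The gates of $T_t$ are its triangles, and $\rho_t$ is the number of those triangles at the vertex $t$.

\begin{lemma}[Rigidity]
\label{lem:rigid}
If $\alpha_t=\alpha_{t+1}=0$, then $\tau_t=\tau_{t+1}$.
\end{lemma}

\begin{proof}
Every node with both endpoints among $t-n+1,\ldots,t$ belongs to both $T_t$ and $T_{t+1}$. So $\tau_t$ and $\tau_{t+1}$ have the same edges avoiding the vertex $t+1\equiv t-n$. These edges determine the triangulation. Indeed, chords at one vertex do not cross each other, so by maximality the remaining edges are exactly the chords at that vertex which cross none of the given ones.
\end{proof}

\begin{theorem}[Classification]
\label{thm:class}
A periodic circuit has slope $\sigma_*$ if and only if it is the polygon circuit of a triangulation of the $(n+1)$-gon. There are exactly $\frac1n\binom{2n-2}{n-1}$ such circuits.
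\end{theorem}

\begin{proof}
Polygon circuits have slope $\sigma_*$. Conversely, slope $\sigma_*$ forces $\alpha_t=0$ for all $t$, by Lemma \ref{lem:identity}. By Lemma \ref{lem:rigid}, all the $\tau_t$ equal one triangulation $\tau$. No two nodes have the same arc, since both would lie in a common window and hence in a common tree. So the circuit is the union of the trees $T_t$ of the polygon circuit of $\tau$, with equal arcs identified, and that union is the polygon circuit. Different triangulations give different trees $T_0$, and the number of triangulations is the stated Catalan number.
\end{proof}

For algorithms that need not be periodic, we use the following version.

\begin{corollary}
\label{cor:reduce}
Suppose an algorithm has slope less than $\sigma_*+1/m^2$ and depth at most $D$. Then some triangulation $\tau$ has $d(\tau)\le D$. If the algorithm is streaming, with latency at most $Q$, then $\tau$ can also be chosen with $\max_tq_t\le Q$.
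\end{corollary}

\begin{proof}
Lemmas \ref{lem:periodic} and \ref{lem:identity} give a periodic circuit with $\bar\alpha<1/m$, whose trees are translates of trees of the algorithm. Since the $\alpha_t$ are nonnegative integers, they vanish for some $m$ consecutive values of $t$. For those values, $\tau_t$ is a fixed triangulation $\tau$. The corresponding trees $T_t$ root the dual tree at each of the $m$ sides in turn, so $d(\tau)\le D$. In the streaming case, $q_t=\rho_t\le Q$ for each of these $t$.
\end{proof}

\subsection{Latency and Depth at the Least Slope}

\begin{theorem}[Latency and Depth]
\label{thm:latency}
\ 
\begin{enumerate}
\item If $n\ge5$, every streaming algorithm has latency at least $3$.
\item If $n\ne5$, every streaming algorithm of slope $\sigma_*$ and latency at most $3$ has depth $n-1$.
\item There is a polygon algorithm of latency at most $4$ and depth at most $6\log_2n$.
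\item Every streaming algorithm of slope $\sigma_*$ and latency at most $4$ has depth at least $6\log_2n-36$.
\item With no limit on latency, slope $\sigma_*$ is attainable at depth at most $D$ if and only if $n+1\le2^{\floor{D/2}}+2^{\ceil{D/2}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} For $n\ge6$ we have $\sigma_*>2$. For $n=5$ we have $\sigma_*=2$, so latency $2$ would give, by Corollary \ref{cor:reduce}, a triangulated hexagon with every $q_t\le2$. This is impossible, because the six numbers $q_t$ sum to $12$ and the tip of an ear has $q_t=1$.

\medskip\noindent\emph{Part 2.} No tree with $n$ leaves has height above $n-1$. By Corollary \ref{cor:reduce}, it suffices to show that the dual tree is a path when every $q_t\le3$. Suppose a triangle has three neighbors. Each of its vertices lies in it and in two of those neighbors, and so in no other triangle. The neighbors are therefore ears. There are then four triangles in all, and $n=5$.

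\medskip\noindent\emph{Part 3.} We build triangulated polygons $X_k$, each with an ordered base edge. The first base vertex will lie in at most one triangle, the second in at most two, and every other vertex in at most four. Let $X_0$ be a single edge. For $k\ge1$, take a pentagon $u,w,y,x,v$ with base $(u,v)$ and triangles $uwv$, $wxv$, $wyx$. Glue a copy of $X_{k-1}$ by its base to $(w,y)$, and another to $(y,x)$. The numbers of triangles at $u,w,y,x,v$ are at most
\[
1,\qquad 3+1,\qquad 1+2+1,\qquad 2+2,\qquad 2,
\]
as required.

The polygon $X_k$ has $3(2^k-1)$ triangles. A path starting at the base has at most $3k$ of them, so $d(X_k)\le6k$. Take $k=\ceil{\log_2((n+2)/3)}$. This is at most $\log_2n$: it equals $1$ for $n=2,3$, and $(n+2)/3\le n/2$ for $n\ge4$. Remove ears until $n-1$ triangles remain, and apply Theorem \ref{thm:polygon}.

\medskip\noindent\emph{Part 4.} By Corollary \ref{cor:reduce}, we may consider a triangulation with every $q_t\le4$ and $d(\tau)\le D$. Root the dual tree at a center, so that every triangle is within distance $D/2$ of the root.

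Let a non-root triangle share the edge $uv$ with its parent. Its \emph{type} is the unordered pair $\{x,y\}$, where $x$ and $y$ count the triangles at $u$ and at $v$ in its subtree, itself included. Thus $1\le x,y\le3$. Its children have types $\{x-1,p\}$ and $\{p',y-1\}$ with $p+p'\le3$, where a zero entry means that the child is absent. Put $g=2^{1/3}$ and assign weights as follows.
\[
\begin{array}{c|cccccc}
\text{type}&\{1,1\}&\{1,2\}&\{2,2\}&\{1,3\}&\{2,3\}&\{3,3\}\\ \hline
\text{weight}&0&1&1&g&g^2&g^2
\end{array}
\]
We check that the children of a non-root triangle weigh at most $g$ times as much as it does.
\begin{itemize}
\item Type $\{1,1\}$ has no children.
\item Type $\{1,2\}$ has one child, of weight at most $g$.
\item Type $\{1,3\}$ has one child, of weight at most $g^2$.
\item In the other cases there are two children. All their entries are at most $2$, and one of $p,p'$ equals $1$. Their total weight is at most $1$ for type $\{2,2\}$, and at most $2=g^3$ for types $\{2,3\}$ and $\{3,3\}$.
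\end{itemize}
The total weight at distance $h\ge1$ from the root is therefore at most $3g^{h+1}$. So the number of triangles of positive weight is at most $3g^{D/2+2}/(g-1)<18.4\cdot2^{D/6}$. Every other triangle is the root, a child of the root, or a child of a triangle of positive weight. Hence $n-1\le4+55.2\cdot2^{D/6}$. It follows that $n\le64\cdot2^{D/6}$, which is the claim.

\medskip\noindent\emph{Part 5.} This is the tree count of \cite[Lemma 3]{HCZ}, combined with Corollary \ref{cor:reduce}. If $d(\tau)=2r$, the middle diagonal of a longest path splits the polygon into two parts, each containing at most $2^r$ of the sides. If $d(\tau)=2r+1$, the middle triangle splits it into three such parts. Complete binary trees attain these bounds, and removing ears gives all smaller polygons.
\end{proof}

\section{Streaming at Minimum Depth}
\label{sec:mindepth}

For an integer $D\ge\ceil{\log_2n}$, define
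\[
\lambda=\lambda(n,D)=\log_2\frac{2^D}{2^D-n+1}.
\]
This is large when the window nearly fills a complete binary tree of height $D$. We have $\lambda\ge1$ when $D=\ceil{\log_2n}$, and $0<\lambda<1$ for larger $D$.

\begin{theorem}[Latency at Small Depth]
\label{thm:mindepth}
\ 
\begin{enumerate}
\item Every algorithm of depth at most $D$ has slope at least $\lambda$. If it is streaming, its latency is at least $\lambda$.
\item If $D$ is $\ceil{\log_2n}$ or $\ceil{\log_2n}+1$, there is a streaming algorithm of depth at most $D$ and latency at most $4\lambda+24$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} The subtrees hanging from the path between $y_t$ and $a_t$ have $n-1$ leaves in all. So
\[
n-1\le2^{D-1}+\cdots+2^{D-\rho_t}=2^D-2^{D-\rho_t},
\]
which gives $\rho_t\ge\lambda$. The gates counted by $\rho_t$ are different for different $t$, so the slope is also at least $\lambda$.

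\medskip\noindent\emph{Part 2.} We use binary exponentiation, as in \cite[Theorem 13.2]{MR}, but on blocks. Let $K\le n$ be a power of two. A \emph{round} at a multiple $e$ of $K$ does the following.
\begin{enumerate}
\item[(a)] It computes $[e-K,e]$ by a balanced tree, with $K-1$ operations.
\item[(b)] It computes and stores $[e-2^iK,e]$ for each $i\ge1$ with $2^iK\le n$. Each is one product of two stored values of half the length, so this takes at most $D$ operations.
\item[(c)] It computes the product along at most one further arc, of length $\ell\le n$, whose endpoints are multiples of $K$ not exceeding $e$. To do so it splits the arc according to the binary digits of $\ell$ and combines stored values from shortest to longest. This takes at most $D$ operations and gives height at most $\ceil{\log_2\ell}$.
\end{enumerate}

If $D\le2\lambda+12$, take $K=1$ and compute $y_e$ in (c). The depth is $\ceil{\log_2n}$ and the latency is at most $2D\le4\lambda+24$.

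Now assume $D>2\lambda+12$. Put $b=\ceil{D-\lambda}-2$. Then
\[
D/2<b\le D-2,\qquad D-b\le\lambda+2,\qquad 2^{b+1}\le2^D-n .
\]
The last inequality holds because $2^{b+1}<2^{D-\lambda}=2^D-n+1$. Let $K$ be the largest power of two with $2K\le b$. Then $K>D/8$, $K$ divides $2^b$, and $n>2^{D-2}>2K$. Put $w=\ceil{n/K}-3\ge0$.

For a multiple $e$ of $K$ and $e+K<t\le e+2K$, split the window into three parts:
\[
y_t=[e,t]*[e-wK,e]*[t-n,e-wK].
\]
We call these the new fringe, the middle, and the old fringe. Since $2K<n-wK\le3K$, each fringe has length between $1$ and $2K$. Computed one factor at a time, each has height less than $b$.

Cut the middle into consecutive pieces with capacities
\[
2^b,\ 2^{b+1},\ \ldots,\ 2^{D-2},\ 2^{D-2},\ \ldots,\ 2^{b+1},\ 2^b,
\]
filling them in order from the old end. The capacities sum to $2^D-2^{b+1}\ge n$, so the middle fits. All pieces are full or empty, with at most one exception. The full pieces are stored values from (a) and (b), and the exception is supplied by (c). A piece of capacity $2^j$ has height at most $j$.

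To assemble $y_t$, start from the old fringe and absorb the pieces in the first half of the list, working inward. The heights are at most $b+1,b+2,\ldots,D-1$. Do the same from the new fringe with the second half, and multiply the two results. The height of $y_t$ is at most $D$, and the assembly takes at most $2(D-b)-1\le2\lambda+3$ operations.

It remains to schedule the other work. The round at $e$, and the old fringes ending at $e-wK$, involve no input after $a_e$. Together they take fewer than $3K+2D<19K$ operations. Perform them during steps $e+1,\ldots,e+K$, at most $19$ per step, so that they are ready when needed. The new fringes $[e,t]$, for $e<t\le e+2K$, are running products. Two are active at each step, at a cost of $2$ operations. The latency is thus at most $2\lambda+24$.

During startup we skip products with an empty operand, which increases neither depth nor latency.
\end{proof}

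\begin{corollary}[Minimum Depth]
At depth $D=\ceil{\log_2n}$, the least slope and the least latency both lie between $\lambda$ and $4\lambda+24$. The mean of $\lambda$ over $2^{D-1}<n\le2^D$ is less than $2.45$.
\end{corollary}

\begin{proof}
The first statement is Theorem \ref{thm:mindepth}. With $H=2^{D-1}$, the number $2^D-n+1$ runs through $1,\ldots,H$. Since $H!\ge(H/\mathrm e)^H$, the mean of $\lambda$ is
$D-H^{-1}\log_2H!\le1+\log_2\mathrm e<2.45$.
\end{proof}

\section{Trading Operations for Depth}
\label{sec:trade}

Let $\sigma(n,D)$ be the infimum of the slopes of all algorithms of depth at most $D$, streaming or not.

\begin{theorem}[Slope and Depth]
\label{thm:trade}
For all $n\ge2$ and $D\ge\ceil{\log_2n}$,
\[
2^{-15}\lambda-\frac1{n+1}\ \le\ \sigma(n,D)-\sigma_*\ \le\ 160\,\lambda .
\]
If also $D\le2\log_2n-16$, the lower bound may be replaced by $2^{-16}\lambda$. If $D\ge2\floor{\log_2n}$, then $\sigma(n,D)=\sigma_*$.
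\end{theorem}

In the stated range, and above the minimum depth, the excess slope is therefore of order $n/2^D$. We prove the upper and lower bounds in turn.

\subsection{The Upper Bound}

\begin{lemma}[Blocking]
\label{lem:block}
Let $k\ge0$ satisfy $2^k\le n$, and put $M=\floor{n/2^k}+1$. Suppose there is a streaming algorithm for window length $M-1$ with depth at most $D'$ and latency at most $Q'$. Then there is one for window length $n$ with depth at most $D'+2k$, latency at most $Q'+2k$, and slope at most $\sigma_*+2^{1-k}Q'$.
\end{lemma}

\begin{proof}
We have $M=\ceil{m/2^k}\ge2$. Cut $(0,m)$ into $M$ nonempty blocks of length at most $2^k$. Compute each block product by a binary tree of height at most $k$, and repeat this pattern with period $m$. Feed the block products to the given algorithm.

Define the \emph{complement} of a node $(i,j)$ of a block tree to be the arc $(j-m,i)$. The complement of a root consists of the $M-1$ preceding blocks, so the given algorithm computes it. If $(i,j)$ has children $(i,h)$ and $(h,j)$, their complements are computed by
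\[
[h-m,i]=[j-m,i]*[h-m,j-m],\qquad [j-m,h]=[i,h]*[j-m,i].
\]
The complement of the leaf $(t,t+1)$ is $(t-n,t)$, which gives $y_t$. The depth is at most $k+D'+k$.

At step $t$, first compute the block tree gates with right endpoint $t$. There are at most $k$. Next, if a block ends at $t$, run one step of the given algorithm. Finally, from the top down, compute the complements of the non-root nodes with left endpoint $t$. There are at most $k$ of these. Every operand is available when it is used, so the latency is at most $Q'+2k$.

A period costs at most $3(m-M)+Q'M\le m\sigma_*+Q'M$ operations, and $M\le2^{1-k}m$.
\end{proof}

\begin{corollary}
\label{cor:upper}
For every $k\ge0$ there is a streaming algorithm with depth at most $\ceil{\log_2n}+1+k$, latency at most $2k+28$, and slope at most $\sigma_*+56\cdot2^{-k}$.
\end{corollary}

\begin{proof}
Suppose $2^k\le n$. Then $M-1\le2^{\ceil{\log_2n}-k}$. By Theorem \ref{thm:mindepth}, or trivially if $M=2$, we may take $D'=\ceil{\log_2n}-k+1$ and $Q'=28$ in Lemma \ref{lem:block}. If $2^k>n$, apply the lemma with $\floor{\log_2n}$ in place of $k$. Then $M=2$, and we may take $D'=Q'=0$.
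\end{proof}

\subsection{The Lower Bound}

The idea is that a shallow circuit must provide short chains of stored products leading away from a typical point, in both directions. A noncrossing family of arcs can do this for only a few points. So the circuit must contain many nodes outside the current tree, and these are counted by $\alpha_t$.

A \emph{chain} in a family of arcs is an increasing sequence of integers in which each consecutive pair is an arc of the family.

\begin{lemma}[Noncrossing Chains]
\label{lem:chains}
Let $F$ be a family of pairwise noncrossing arcs, let $u<v$, and let $j\ge1$ be an integer. At most $2^{j-1}-1$ integers strictly between $u$ and $v$ lie on a chain in $F$ that has at most $j$ arcs, starts at or before $u$, and ends at or after $v$.
\end{lemma}

\begin{proof}
Move all endpoints below $u$ to $u$, and all endpoints above $v$ to $v$, and discard degenerate arcs. This creates no crossings. Enlarge the family to a triangulation of the polygon $u,u+1,\ldots,v$.

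We use induction on $j$. There is nothing to prove if $j=1$ or $v=u+1$. Otherwise let $w$ be the third vertex of the triangle on $(u,v)$. Every chain from $u$ to $v$ with an interior point passes through $w$, and then each of its two parts has at most $j-1$ arcs. The number of points is therefore at most $1+2(2^{j-2}-1)$.
\end{proof}

\begin{theorem}[Extra Nodes in Shallow Circuits]
\label{thm:alpha}
If $n\ge4$, every periodic circuit of depth at most $D$ satisfies
\[
1+\bar\alpha\ \ge\ \frac{n^2}{2^{D+12}} .
\]
\end{theorem}

\begin{proof}
Put $p=\floor{n/4}$. Call a node \emph{short} if its length is at most $p$, \emph{long} if its length exceeds $n-p$, and \emph{medium} otherwise. A medium node has length at least $p+1>n/4$. Its height is thus at least $d_0=\ceil{\log_2(p+1)}$, and $d_0>\log_2n-2$. Its \emph{level} is its height minus $d_0$.

\medskip\noindent\emph{Step 1: There are few medium nodes of low level.}
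For an integer $h\ge0$, let $\mu_h$ be the number of medium nodes of level at most $h$ in a period, divided by the period. Nodes of equal height in $T_t$ have no input in common, so at most three of them are medium. Hence at most $\alpha_t+3(h+1)$ medium nodes of level at most $h$ lie in window $t$. Each medium node lies in at least $p+1>n/4$ windows. Averaging over $t$ gives
\begin{equation}
\label{eq:mu}
\mu_h\le\frac{4\bar\alpha+12(h+1)}{n}.
\end{equation}

\medskip\noindent\emph{Step 2: Each output supplies two chains.}
Start at the root of $T_t$ and move to a longest operand for as long as that operand is long. Suppose this stops at the node $f$ after $r$ moves. The $r$ siblings passed on the way have total length less than $p$, so they are short. Neither operand of $f$ is long. The longer one has length above $(n-p)/2>p$, so it is medium. Call the one or two medium operands of $f$ the \emph{core}.

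The arc $(t-n,t)$ is now partitioned into $L_t$ short nodes to the left of the core, the core itself, and $R_t$ short nodes to its right. We have $L_t+R_t\le r+1$, and the core nodes have height at most $D-r-1$. If $h_t$ is the largest level in the core, then
\begin{equation}
\label{eq:budget}
L_t+R_t+h_t\le D-d_0 .
\end{equation}
We make these choices periodically in $t$.

Now fix a point $x$. The tree $T_x$ supplies a chain of $R_x$ short nodes, leading left from $x$ to an endpoint of a medium node of level at most $h_x$. The tree $T_{x+n}$ supplies a chain of $L_{x+n}$ short nodes, leading right from $x$ to an endpoint of a medium node of level at most $h_{x+n}$.

\medskip\noindent\emph{Step 3: Few points have two short chains.}
For real $j$ and an integer $h\ge0$, let
\[
S(j,h)=\{x:\ R_x+L_{x+n}\le j,\ \ \max(h_x,h_{x+n})\le h\}.
\]
We claim that the density of this periodic set is at most
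\begin{equation}
\label{eq:density}
\frac{28\,(1+\bar\alpha)(h+1)\,2^j}{n}.
\end{equation}
The set is empty if $j<0$, so assume $j\ge0$.

For each $t$, let $J_t=\{t-n+p,\ldots,t-p\}$. Its size $J=n-2p+1$ exceeds $n/2$. A short node with an endpoint in $J_t$ lies in window $t$. Call a point of $J_t$ a \emph{wall} if it is any of the following:
\begin{itemize}
\item one of the two ends of $J_t$;
\item an endpoint of one of the $\alpha_t$ nodes that lie in window $t$ but not in $T_t$;
\item an endpoint of a medium node of level at most $h$, anywhere in the circuit.
\end{itemize}
The number $W_t$ of walls has mean at most $2+2\bar\alpha+2\mu_hJ$.

Let $x\in S(j,h)$ lie strictly between consecutive walls $u<v$. Neither chain from $x$ can end strictly between $u$ and $v$, since its end would be a wall. Follow the left chain until it first reaches a point at or before $u$. Follow the right chain until it first reaches a point at or after $v$. Every node traversed is short and has an endpoint strictly between $u$ and $v$. It therefore lies in window $t$, and it belongs to $T_t$, because that endpoint is not a wall.

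The arcs of $T_t$ do not cross. By Lemma \ref{lem:chains}, at most $2^j-1$ points of $S(j,h)$ lie strictly between $u$ and $v$. Including the walls themselves, $|S(j,h)\cap J_t|\le2^jW_t$. Average over $t$, divide by $J$, and use \eqref{eq:mu}. The density is at most
\[
2^j\left(\frac{2+2\bar\alpha}{J}+2\mu_h\right)
\le2^j\,\frac{4+12\bar\alpha+24(h+1)}{n},
\]
which proves \eqref{eq:density}.

\medskip\noindent\emph{Step 4: Averaging.}
Put
\[
z_x=R_x+L_{x+n}+\tfrac12(h_x+h_{x+n}).
\]
Shifting a periodic sequence does not change its mean. So \eqref{eq:budget} gives $\bar z\le D-d_0<D-\log_2n+2$.

If $z_x\le w$, then $x\in S(w-h/2,h)$ for $h=\max(h_x,h_{x+n})$. Also
\[
\sum_{h\ge0}(h+1)2^{-h/2}=(1-2^{-1/2})^{-2}<12 .
\]
By \eqref{eq:density}, the set of $x$ with $z_x\le w$ therefore has density at most $2^{w-w_0}$, where
\[
w_0=\log_2\frac{n}{336(1+\bar\alpha)} .
\]
Consequently $\bar z\ge w_0-\int_0^\infty2^{-s}\,ds=w_0-\log_2\mathrm e$. Comparing the two bounds on $\bar z$ gives
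\[
1+\bar\alpha>\frac{n^2}{1344\,\mathrm e\cdot2^D},
\]
and $1344\,\mathrm e<2^{12}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trade}]
Put $\xi=(n-1)/2^D=1-2^{-\lambda}$. Then $\xi\le\lambda\ln2$.

For the upper bound, first let $D=\ceil{\log_2n}$. Then $\lambda\ge1$, and Theorem \ref{thm:mindepth} gives slope at most $28\lambda$. Otherwise apply Corollary \ref{cor:upper} with $k=D-1-\ceil{\log_2n}$. Since $2^{\ceil{\log_2n}}\le2(n-1)$, we have $2^{-k}\le4\xi$. The excess slope is at most $224\,\xi\le160\lambda$.

For the lower bound, if $n\le3$ then $\lambda\le1$ and the bound is negative. If $\lambda\ge4$, Theorem \ref{thm:mindepth} gives an excess of at least $\lambda-3\ge\lambda/4$. In the remaining case, concavity of $1-2^{-\lambda}$ on $0\le\lambda\le4$ gives $\xi\ge\lambda/8$. By Lemma \ref{lem:periodic}, Lemma \ref{lem:identity}, and Theorem \ref{thm:alpha},
\[
\sigma(n,D)-\sigma_*\ \ge\ \frac1m\left(\frac{n^2}{2^{D+12}}-1\right)
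\ \ge\ 2^{-12}\xi-\frac1m\ \ge\ 2^{-15}\lambda-\frac1m .
\]

If $D\le2\log_2n-16$, then
\[
\lambda\ge\frac{\xi}{\ln2}\ge\frac{2^{16}(n-1)}{n^2\ln2}\ge\frac{2^{16}}{m},
\]
which gives the stated replacement. The last assertion is Part 5 of Theorem \ref{thm:latency}, because $n+1\le2^{\floor{\log_2n}+1}$.
\end{proof}

\section{Summary of the Algorithms}
\label{sec:summary}

The table lists the costs for $n\ge5$. Its first three rows are analyzed in \cite{MR}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm & Slope & Latency & Depth\\ \hline
Two Stacks (combined) & $\sigma_*$ & $n-1$ & $n-1$\\
DEW & $3-4/n$ & $3$ & $\Theta(n)$\\
Binary exponentiation & $\Theta(\log n)$ & $\Theta(\log n)$ & $\ceil{\log_2n}$\\ \hline
Zigzag & $\sigma_*$ & $3$ & $n-1$\\
Theorem \ref{thm:latency}, Part 3 & $\sigma_*$ & $\le4$ & $\le6\log_2n$\\
Corollary \ref{cor:upper} & $\le\sigma_*+56\cdot2^{-k}$ & $\le2k+28$ & $\le\ceil{\log_2n}+1+k$\\
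Theorem \ref{thm:mindepth} & $\le4\lambda+24$ & $\le4\lambda+24$ & $\ceil{\log_2n}$\\ \hline
\end{tabular}
\end{center}

\subsection{Polygon Algorithm Properties}

\begin{description}
\item[Accuracy] Each output is a bracketing of exactly the $n$ items in its window. In the latency $4$ algorithm, an item passes through at most $6\log_2n$ operations on its way to an output.

\item[Memory] Every polygon algorithm keeps $n-1$ data items between steps and uses two temporaries. Zigzag needs one index in addition. A general triangulation needs a fixed table of size $O(n)$.

\item[Parallelizability and vectorizability] The $3(n-1)$ gates of one period can each be applied to all periods at once, in order of height. This takes $d(\tau)$ parallel rounds.

\item[Generalizability] Every algorithm in this paper may be used in Step 2 of \cite[Algorithm 8.1]{MR}. Given a representation of function composition, it then computes windowed recurrences, with one lift and one application per item in addition to the operations counted here.
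\end{description}

\subsection{Related Work and References}

The method of prefix and suffix products, with slope $3-4/n$, is due to van Herk \cite{vH} and to Gil and Werman \cite{GW}. Coltuc and Bolon \cite{CB} describe a block-processing implementation for maxima with three comparators. For Two Stacks, DABA, and DABA Lite, see Tangwongsan, Hirzel, and Schneider \cite{THS}. Spreading a rebuilding step over later insertions, as we do in Theorem \ref{thm:mindepth}, is also the principle behind DABA. Snytsar and Turakhia \cite{ST} study parallel window sums.

Basin, Klaedtke, and Z\u alinescu \cite{BKZ} give a greedy algorithm that minimizes the number of operations when only associativity is used. The least count, without regard to latency, is thus determined by their work, and we do not claim the value $\sigma_*$ as new. What we need from Lemma \ref{lem:identity} is its error terms.

The closest structural result is that of He, Cai, and Zhou \cite{HCZ}. They consider the finite problem of computing all $m$ products that omit one of $m$ commuting inputs. They show that $3m-6$ gates are necessary, that the circuits of that size correspond to trees with internal degree three, and how shallow those circuits can be. (Their word for depth is latency.) Polygon circuits are the planar circuits of this kind, unrolled along the stream. The numbers $q_t$ form the quiddity sequence of Conway and Coxeter \cite{CC}.

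The same finite problem is studied at bounded depth in \cite{HCZ} and in the recent preprint \cite{Ext}. The latter shows, among other things, that one extra level can reduce the size to linear order, and that an optimality conjecture of \cite{HCZ} fails. Our upper bounds on slope at small depth are counterparts of these constructions, and Lemma \ref{lem:block} follows the blocking idea of Ladner and Fischer \cite{LF} and of \cite[Construction 3]{HCZ}. What we add to them is a streaming schedule with a latency bound, for noncommuting data. Bounds for the finite problem transfer directly only to window circuits of period $n+1$. Theorems \ref{thm:class} and \ref{thm:alpha} allow any period, and this matters, since DEW repeats after $n$ steps.

\subsection{What Remains Open}

Part 2 of Theorem \ref{thm:latency} assumes the least slope. We do not know whether latency $3$ allows sublinear depth at a slightly larger slope. Theorem \ref{thm:trade} leaves a bounded number of depths just below $2\log_2n$, where the excess is $O(1/n)$ but its exact order is not determined. The constants in Sections \ref{sec:mindepth} and \ref{sec:trade} have not been optimized, and for moderate $n$ binary exponentiation may be cheaper at minimum depth. Finally, we have treated only windows of fixed length, and our lower bounds do not cover methods that use commutativity, inverses, or comparisons. For maxima, comparisons allow an average of $1.5+o(1)$ per output \cite{GK}.

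\end{document}
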